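\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{definition*}{Definition}

\newcommand{\dev}{{\rm dev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ON}{\textsc{on}}
\newcommand{\OFF}{\textsc{off}}

\title{Whack-a-Mole Under Feedback:\\ The Limits of Memoryless Packet Spraying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whack-a-Mole algorithm of Luby and Byers sprays packets with no memory of earlier path choices. While its profile of $m$ selection units is fixed, every path stays within $O(\log m)$ packets of its share. We show how much of this guarantee can survive when the profile responds to feedback. Suppose that a worst-case controller moves at most $Vm$ units while $N$ packets are sent. It learns each path choice after a delay of $d$ packets and is not given the sprayer's seed. Assume $V\ge1$, $d\le m/32$ and $V^2d^3\le N\le m^2V$. We prove that every randomized memoryless sprayer satisfies $SF^2=\Omega(NV)$, where $S$ and $F$ are its worst-case expected deviations for fixed profiles and under feedback. For any fixed number of paths, we attain this trade-off for $S$ ranging from order $\log m$ to $(NV)^{1/3}$. Up to an additive $O(\log m)$, the least possible $F$ is $\Theta((NV)^{1/3})$ for any number of paths. Whack-a-Mole has $F=\Theta((NV)^{1/2})$ up to the same additive term, even with secret seeds.
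\end{abstract}

\section{Introduction}

A multipath transport has two jobs. It must divide packets accurately among the available paths, and it must revise the division when a path degrades. The Whack-a-Mole algorithm of Luby and Byers~\cite{LB} addresses both. It represents the desired division, called the path profile, by $m$ balls in $n$ bins, selects a ball for each packet with a bit-reversal counter, and moves balls in response to congestion feedback. It is \emph{memoryless}: the path of a packet is determined by the seed, the counter and the current profile. Its deviation bound of $O(\log m)$ is proved for a profile that does not change.

This paper asks whether better seeds, or a different memoryless algorithm, can extend that bound to a profile driven by feedback. They cannot, and accuracy on fixed profiles is itself the obstacle. Let $N$ be the number of packets, $Vm$ the number of balls that may be moved, and $d$ the feedback delay in packets. Write $S$ for the worst-case expected deviation of a path under a fixed profile, and $F$ for the same quantity under feedback. The results are simplest in the range
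\begin{equation}
\label{eq:range}
V\ge 1,\qquad d\le m/32,\qquad V^2d^3\le N\le m^2V .
\end{equation}
In this range, for $n\ge2$ paths, we prove the following.
\begin{itemize}
\item Every memoryless sprayer, with any amount of secret randomness, has $SF^2=\Omega(NV)$. In particular, $F=\Omega((NV)^{1/3})$.
\item For every $s$ with $16\log_2m\le s\le(NV)^{1/3}$, some memoryless sprayer always has deviation at most $s$ on fixed profiles and has $F=O(\sqrt{\kappa NV/s})$, where $\kappa=O(\log\log 4n)$. The trade-off is therefore tight for every fixed $n$.
\item A simple modification of Whack-a-Mole has $F=O(\log m+(NV)^{1/3})$.
\item Whack-a-Mole itself has $F=\Omega(\sqrt{NV})$ and $F=O(\log m+\sqrt{NV})$ under either of its shuffle methods, even if a new secret seed is drawn every $m$ packets.
\end{itemize}
Section~\ref{sec:bounds} also gives bounds outside this range. The new sprayers are tuned to $N$ and $V$. All implied constants are absolute, and we do not optimize them.

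Several lines of earlier work are close. With memory, the problem is online chairman assignment, where Coppersmith et al.~\cite{CNPTW} show that a greedy rule has deviation $O(\log n)$ however the profile changes. Our lower bound thus measures the cost of being memoryless. Jittered sampling and counting the cells met by a curve are standard tools of geometric discrepancy~\cite{Mat}, and our upper bounds use both. Their familiar exponents are $1/2$ when the curve is arbitrary and $1/4$ when it is fixed before the points are drawn. Feedback gives the intermediate exponent $1/3$. Ben-Eliezer and Yogev~\cite{BY} study adaptive attacks on Bernoulli and reservoir sampling, with no limit on how far the input moves.

The principle that a balanced random sequence is predictable comes from the study of selection bias in clinical trials by Blackwell and Hodges~\cite{BH} and Efron~\cite{Efron}. Our second construction uses Efron's biased coin with the hard imbalance limit of Chen~\cite{Chen}. It places such coins on a dyadic tree, following the Haar strategy of Dwivedi et al.~\cite{DFGR}. The main new step is the lower bound. The classical guesser sees every outcome and may change its guess for free. Our controller pays for every change, and it sees nothing while a path is switched off.

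\section{Motivation}

Suppose that path $0$ holds a fraction $p$ of the balls, where $1/p$ is a power of two. The plain bit-reversal counter sends one of every $1/p$ packets over this path. Consider a controller that removes all balls from the path just after such a packet, and restores them at a random later time. Each cycle gives the path a constant expected surplus and moves $2pm$ balls. The budget permits about $V/p$ cycles, and the available time permits about $Np$. Balancing the two gives a surplus of order $\sqrt{NV}$.

Randomness can weaken this effect. A sprayer that tolerates an imbalance of $s$ packets can correct it gently, by changing its sending rate by a relative amount of about $1/s$. A controller should then need about $s$ packets on the path to gain one. This suggests a surplus of order $\min\{V/p,\,Np/s\}$, which is $\sqrt{NV/s}$ for the best $p$.

To turn this calculation into a proof we must handle sprayers that correct their errors on any time scale and hide when they do so. Section~\ref{sec:controller} describes a single randomized controller that works against every sequence of bounded deviation.

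\section{Time-varying path profiles and feedback}

There are $n\ge2$ paths and $m=2^\ell\ge2$ balls. A \emph{profile} is a vector $b=(b(0),\ldots,b(n-1))$ of nonnegative integers with sum $m$. Its cumulative counts are $c(i)=b(0)+\cdots+b(i)$, with $c(-1)=0$. Packets are numbered $t=0,\ldots,N-1$, and $b_t$ is the profile in force for packet $t$.

\begin{definition*}
A {\em memoryless sprayer} draws a random seed $\omega$ and sends packet $t$ over a path $f_\omega(t,b_t)$. The function $f$ and the distribution and length of the seed are unrestricted.
\end{definition*}

\begin{definition*}
A {\em controller} with integer delay $d\ge1$ chooses $b_t$ using the paths of packets $0,\ldots,t-d$ and its own random bits, which are independent of $\omega$. It has {\em budget} $U\ge1$ if in every run it moves at most $U$ balls, that is,
\[
\frac12\sum_{t=1}^{N-1}\|b_t-b_{t-1}\|_1\le U .
\]
We write $V=U/m$.
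\end{definition*}

Path identifiers in acknowledgments, as proposed in~\cite{LB}, give a controller this information.

\begin{definition*}
The {\em deviation} of path $i$ in a run is
\[
\dev(i)=\max_{0\le t_1\le t_2<N}\left|\sum_{t=t_1}^{t_2}\left(\one[f_\omega(t,b_t)=i]-\frac{b_t(i)}{m}\right)\right| .
\]
The {\em static deviation} $S$ of a sprayer is the maximum of $\E\,\dev(i)$ over paths and fixed profiles. Its {\em feedback deviation} $F_d$ is the supremum of $\E\,\dev(i)$ over paths and controllers with delay $d$ and budget $U$.
\end{definition*}

For a fixed profile, $\dev(i)$ is the deviation of~\cite{LB} restricted to $N$ packets. We always have
\[
\tfrac12\le S\le F_d\le F_1 ,
\]
where the first inequality follows by sending one packet with $b(0)=m/2$. We state upper bounds for $F_1$, so they hold for every delay. It is convenient to define
\[
\Lambda_d(s)=\min\left\{U,\ \sqrt{\frac{NV}{s}},\ \frac{N}{ds}\right\}.
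\]

\section{Packet spraying with jitter}
\label{sec:methods}

Each sprayer in this section computes a selection point $x_t\in\{0,\ldots,m-1\}$ and chooses the path $i$ with $c_t(i-1)\le x_t<c_t(i)$. Let $\theta(t,e)$ be the integer obtained by reversing the $e$ least significant bits of $t$, with $\theta(t,0)=0$. The two shuffle methods of~\cite{LB} use
\[
x_t=\theta(sa+t\cdot sb,\ell)
\qquad\text{and}\qquad
x_t=(sa+sb\cdot\theta(t,\ell))\bmod m,
\]
where $sb$ is odd. By \emph{Whack-a-Mole} we mean either method. A new pair $(sa,sb)$ may be used at each multiple of $m$, and the sequence of pairs may have any distribution.

The new methods use bit reversal only for the leading bits. Choose $\tau\in\{0,\ldots,\ell\}$ and put $T=2^\tau$ and $w=m/T$. \emph{Stratum} $a$ consists of the balls $aw,\ldots,(a+1)w-1$, and \emph{frame} $k$ consists of the packets $kT,\ldots,(k+1)T-1$. We set
\[
x_t=a_tw+y_t,\qquad a_t=\theta(t,\tau),
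\]
where the \emph{jitter} $y_t$ lies in $\{0,\ldots,w-1\}$.

\subsection*{Jitter method 1}

The values $y_t$ are independent and uniform. The choice $\tau=0$ gives independent random spraying, and $\tau=\ell$ gives the plain bit-reversal counter.

\subsection*{Jitter method 2}

This method takes its jitter from generators that are always balanced and are hard to predict. It has a tolerance parameter $g\ge1$. Put
\[
R=4(1+\lfloor\log_2n\rfloor),\qquad \kappa=\ln(4R),\qquad \eta=\kappa/g .
\]

A \emph{generator} is a complete binary tree whose leaves, from left to right, are $0,\ldots,w-1$. For $0\le e<\ell-\tau$ define
\[
g_e=1+\left\lceil\frac{g}{(e+1)^2}\right\rceil,
\qquad
\gamma_e=\min\left\{\frac12,\ \eta(e+1)^3\right\}.
\]
Each node at depth $e$ holds an integer counter in $[-g_e,g_e]$. To produce an output, start at the root and repeat the following until a leaf is reached.
\begin{itemize}
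\item Change the counter of the current node by $\pm1$:
\begin{itemize}
\item at $0$, use a fair coin;
\item at $\pm g_e$, move toward $0$;
\item otherwise, move toward $0$ with probability $(1+\gamma_e)/2$.
\end{itemize}
\item Go to the left child if the change was $+1$, and to the right child otherwise.
\end{itemize}
The counters are initialized independently, each from the stationary distribution of its own walk.

There is an independent generator for each pair in $\{1,\ldots,n-1\}\times\{0,1\}$. Every generator produces one output per frame, whether or not that output is used. Call $c_t(j-1)$ \emph{boundary} $j$, and say that it \emph{cuts} packet $t$ if
\[
a_tw<c_t(j-1)<(a_t+1)w .
\]
The jitter is chosen as follows.
\begin{itemize}
\item If no boundary cuts packet $t$, set $y_t=0$.
\item Otherwise the indices of the cutting boundaries are consecutive integers. Let $j^*$ be the unique one divisible by the highest power of two. Set $y_t$ to the current output of generator $(j^*,\,a_t\bmod2)$.
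\end{itemize}
The generators never see a profile or a path choice. Their output sequences form the seed, so the method is memoryless. Its purpose is to show that the lower bound is tight, and we make no claim about its implementation cost.

\subsection*{Example bounds on spray deviations}

Let $n$ be fixed and $m$ large, and take $N=m^2$, $V=m^{1/2}$ and $d\le m^{1/3}$. With suitable parameters, Section~\ref{sec:bounds} gives the following.
\begin{center}
\begin{tabular}{lll}
Sprayer & Static deviation & Feedback deviation\\ \hline
Whack-a-Mole & $O(\log m)$ & $\Theta(m^{5/4})$\\
Independent spraying & $O(m)$ & $O(m)$\\
Jitter method 2 & $O(m^{2/3})$ & $\Theta(m^{11/12})$\\
Jitter method 1 & $O(m^{5/6})$ & $\Theta(m^{5/6})$
\end{tabular}
\end{center}
No memoryless sprayer has feedback deviation $o(m^{5/6})$ here. Under feedback, Whack-a-Mole is polynomially worse than independent spraying.

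\section{Updating path profiles adversarially}
\label{sec:controller}

We now describe the controller used in the lower bound. It is a worst-case construction, and we do not claim that any particular congestion control rule behaves this way. It alternates between two profiles,
\[
\text{\ON}=(h,m-h,0,\ldots,0)
\qquad\text{and}\qquad
\text{\OFF}=(0,m,0,\ldots,0).
\]
Its parameters are positive integers $h$, $\sigma$ and $K$. Put
\[
\mu=hd/m,\qquad M=16\sigma,\qquad L=\lfloor M/\mu\rfloor .
\]
We require that $M$ divides $K$ and that
\begin{equation}
\label{eq:params}
\mu\le\tfrac1{32},\qquad 2Kh\le U,\qquad 2KMm/h\le N .
\end{equation}

Divide the packets into \emph{rounds} of $d$ packets. The profile is constant within a round. Let $A_r$ be the number of packets $t$ in round $r$ with $f_\omega(t,\text{\ON})=0$, and put
\[
\xi_r=A_r-\mu .
\]
Because the sprayer is memoryless, these numbers depend only on the seed. If round $r$ is \ON, the controller knows $\xi_r$ by the start of round $r+2$.

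The controller draws a uniform sign $\varepsilon\in\{-1,1\}$ and a uniform offset $o\in\{0,\ldots,L-1\}$. It is \OFF{} for $o$ rounds, runs $K/M$ consecutive \emph{epochs}, and is \OFF{} afterwards. An epoch consists of $M$ \emph{blocks} of $L$ rounds each.

\subsection*{Path profile updates in one epoch}

Number the rounds of the epoch from $1$, and let
\[
X_r=\xi_1+\cdots+\xi_r,\qquad X_0=0,\qquad Y_k=X_{kL}-X_{(k-1)L}.
\]
For block $k=1,\ldots,M$, put $r_0=(k-1)L$ and proceed as follows. All random choices are independent.
\begin{itemize}
\item Draw a fair bit $\chi_k$ and a uniform number $\zeta_k\in[0,1]$.
\item Let $Z_k=2\sum_{j<k}\chi_jY_j$.
\item If $\chi_k=1$, be \ON{} for the whole block.
\item If $\chi_k=0$, be \ON{} in round $r_0+1$. For $r=r_0+2,\ldots,r_0+L$:
\begin{itemize}
\item Compute
\begin{align*}
\psi_r&=\frac12\sin\frac{Z_k}{M}+\frac12\sin\frac{Z_k+X_{r-2}-X_{r_0}}{M},\\
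q_r&=\frac34+\frac{\varepsilon\psi_r}{4}-\frac1{8M}\sum_{j=r_0+1}^{r-2}|\xi_j| .
\end{align*}
\item If $\zeta_k<q_r$, be \ON{} in round $r$. Otherwise be \OFF{} from round $r$ to the end of the block.
\end{itemize}
\end{itemize}

Every decision uses only \ON{} rounds whose feedback has arrived. The value $Z_k$ estimates the sprayer's imbalance from a random half of the earlier blocks. The last term of $q_r$ makes $q_r$ nonincreasing within a block, which is why one removal of the balls per block suffices.

There are at most $2K$ profile changes, each moving $h$ balls, so the budget is respected. The last epoch ends within $(K+1)Ld\le2KMm/h\le N$ packets.

\section{Spray deviation bounds}
\label{sec:bounds}

We begin with the lower bound (Lemmas~\ref{lem:epoch} and~\ref{lem:attack}, Theorem~\ref{thm:lower}). We then prove two lemmas shared by the upper bounds, and apply them to Whack-a-Mole (Theorem~\ref{thm:wam}) and to the two jitter methods (Theorems~\ref{thm:one} and~\ref{thm:two}).

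\subsection*{The lower bound}

\begin{definition*}
A seed is {\em good} if path $0$ has deviation at most $\sigma$ under the fixed profile {\upshape\ON}.
\end{definition*}

For a good seed, every sum of consecutive $\xi_r$ has absolute value at most $\sigma$. Since $|\xi_r|\le A_r+\mu=\xi_r+2\mu$, any $p$ consecutive rounds satisfy
\begin{equation}
\label{eq:abs}
\sum_r|\xi_r|\le2\mu p+\sigma .
\end{equation}
In the analysis, $\psi_r$ and $q_r$ are defined by their formulas whether or not the controller computes them. For the first round of block $k$ we also define $\psi_{r_0+1}=\sin(Z_k/M)$.

\begin{lemma}
\label{lem:epoch}
Fix a good seed and an offset. In each epoch,
\[
\sum_{r=1}^{ML}\xi_r\,\E\psi_r\le-\frac{M}{20},
\]
and $|\E\psi_r|\le1/16$ for every $r$. The expectations are over the bits $\chi_k$.
\end{lemma}

\begin{proof}
Define
\[
\phi(x)=M\left(1-\cos\frac xM\right),\qquad P_k=\prod_{j\le k}\cos\frac{Y_j}{M}.
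\]
All $X_r$ and $Y_k$ lie in $[-\sigma,\sigma]$, so $1=P_0\ge P_1\ge\cdots\ge P_M>0$. On $[-\sigma,\sigma]$ we have $0\le\phi\le\sigma^2/(2M)$, $|\phi'|\le1/16$ and $1/(2M)\le\phi''\le1/M$. Hence, if $x$ and $x+y$ lie in this interval,
\begin{equation}
\label{eq:taylor}
y\,\phi'(x)\le\phi(x+y)-\phi(x)-\frac{y^2}{4M}.
\end{equation}

For a fair bit $\chi$ we have $\E\sin(\alpha+2\chi\beta)=\sin(\alpha+\beta)\cos\beta$. Apply this to $\chi_1,\ldots,\chi_{k-1}$ in turn. For a round $r$ of block $k$, writing $r^-=\max\{r-2,r_0\}$, we obtain
\begin{equation}
\label{eq:mean}
2\,\E\psi_r=P_{k-1}\bigl(\phi'(X_{r_0})+\phi'(X_{r^-})\bigr).
\end{equation}
This proves $|\E\psi_r|\le1/16$.

We treat the two terms of~\eqref{eq:mean} separately. In the next three displays, $r$ ranges over block $k$. Let $\Delta_k=\phi(X_{kL})-\phi(X_{r_0})$. By~\eqref{eq:taylor},
\begin{equation}
\label{eq:first}
\sum_r\xi_r\phi'(X_{r_0})=Y_k\phi'(X_{r_0})\le\Delta_k-\frac{Y_k^2}{4M}.
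\end{equation}
For the second term, note that $-\xi_r\xi_{r-1}\le\mu(A_r+A_{r-1})$. As $0<\phi''\le1/M$, the mean value theorem gives, for $r\ge r_0+2$,
\[
\xi_r\phi'(X_{r-2})\le\xi_r\phi'(X_{r-1})+\frac{\mu(A_r+A_{r-1})}{M}.
\]
For $r=r_0+1$ we already have $r^-=r-1$. Since $A_r$ is a nonnegative integer, $\xi_r^2\ge(1-2\mu)A_r$. The sum of the $A_r$ over the block is $\mu L+Y_k\ge M-1-\sigma\ge7M/8$. Applying~\eqref{eq:taylor} to each round and using $\mu\le1/32$ gives
\begin{equation}
\label{eq:second}
\sum_r\xi_r\phi'(X_{r^-})
\le\Delta_k-\left(\frac{1-2\mu}{4}-2\mu\right)\frac{\sum_rA_r}{M}
\le\Delta_k-\frac18 ,
\end{equation}
because $\frac{11}{64}\cdot\frac78>\frac18$.

Now sum over the blocks with weights $P_{k-1}$. Summation by parts gives
\[
\sum_{k=1}^MP_{k-1}\Delta_k
=\sum_{k=1}^{M-1}(P_{k-1}-P_k)\phi(X_{kL})+P_{M-1}\phi(X_{ML})
\le\frac{\sigma^2}{2M}.
\]
From $1-\cos x\le x^2/2$ and the monotonicity of $P_k$,
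\[
\sum_{k=1}^MP_{k-1}\frac{Y_k^2}{4M}\ge\frac M2(1-P_M),
\qquad
\sum_{k=1}^M\frac{P_{k-1}}8\ge\frac M8P_M .
\]
These two gains add up to at least $M/8$, whatever the value of $P_M$. Combining~\eqref{eq:mean}, \eqref{eq:first} and~\eqref{eq:second},
\[
2\sum_{r=1}^{ML}\xi_r\,\E\psi_r\le\frac{\sigma^2}{M}-\frac M8=-\frac{31M}{256}\le-\frac{M}{10}. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:attack}
Let $d\le m/32$, and let $\sigma$ be a positive integer with $\Lambda_d(\sigma)\ge2^{15}\sigma$. Suppose that for each power of two $h\le m$ the seed is good with probability at least $1/2$. Then $F_d=\Omega(\Lambda_d(\sigma))$.
\end{lemma}

\begin{proof}
We first choose the parameters. Write $\Lambda=\Lambda_d(\sigma)$ and $h^*=\sqrt{\sigma mU/N}$. Let $h$ be the largest power of two not exceeding $\min\{\max\{1,h^*\},\,m/(32d)\}$. Then
\[
\frac Uh\ge\min\left\{U,\frac U{h^*}\right\}\ge\Lambda,
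\qquad
\frac{Nh}{\sigma m}\ge\frac12\min\left\{\sqrt{\frac{NV}\sigma},\frac N{32d\sigma}\right\}\ge\frac\Lambda{64}.
\]
Thus~\eqref{eq:params} holds whenever $K\le\Lambda/2048$. Take the largest such multiple of $M$. Since $\Lambda/2048\ge M$, we have $K\ge\Lambda/4096$.

Let $D$ be the sum of $\xi_r$ over all \ON{} rounds. Fix a good seed and an offset. Within a block, $|\psi_{r+1}-\psi_r|\le|\xi_{r-1}|/(2M)$ for $r\ge r_0+2$, so $q_{r+1}\le q_r$. By~\eqref{eq:abs}, the sum of $|\xi_j|$ over a block is at most $2M+\sigma$, so $0\le q_r\le1$. It follows that when $\chi_k=0$, a round $r\ge r_0+2$ is \ON{} exactly when $\zeta_k<q_r$. The variables $\varepsilon$, $\chi_k$, $\zeta_k$ and $\psi_r$ are independent, and therefore
\[
\E\bigl[\varepsilon\,\one[\text{round $r$ is \ON}]\bigr]=\tfrac12\,\E[\varepsilon q_r]=\tfrac18\,\E\psi_r .
\]
For the first round of a block, the left side is zero. Lemma~\ref{lem:epoch} now gives
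\[
\E[\varepsilon D\mid\omega,o]\le\frac18\left(-\frac K{20}+\frac1{16}\sum_{r\text{ first in a block}}|\xi_r|\right).
\]
As $o$ varies, each of the first $KL$ rounds of the run begins a block for exactly one offset, and no other round ever does. By~\eqref{eq:abs}, the last sum has average at most $2\mu K+\sigma/L\le K/16+1\le K/8$. Hence every good seed satisfies
\[
\E\bigl[\,|D|\bigm|\omega\bigr]\ge\frac18\left(\frac K{20}-\frac K{128}\right)\ge\frac K{200},
\]
and so $\E|D|\ge K/400$.

The discrepancy of path $0$ over all $N$ packets is $D$ plus the number of packets that it receives while the profile is \OFF. That number is at most $|\{t<N:f_\omega(t,\text{\OFF})=0\}|$, whose expectation is at most $S$. Thus $F_d\ge K/400-S$. Since $S\le F_d$, we get $F_d\ge K/800$.
\end{proof}

\begin{theorem}
\label{thm:lower}
If $d\le m/32$, every memoryless sprayer satisfies
\[
F_d=\Omega(\Lambda_d(S))
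\qquad\text{and}\qquad
F_d=\Omega\left(\min\left\{U,\ (NV)^{1/3},\ \sqrt{N/d}\right\}\right).
\]
\end{theorem}

\begin{proof}
Let $\sigma=\lceil2S\rceil$. Then $\sigma\le4S$, so $\Lambda_d(\sigma)\ge\Lambda_d(S)/4$. By Markov's inequality, for each $h$ the seed is good with probability at least $1/2$. If $\Lambda_d(\sigma)\ge2^{15}\sigma$, apply Lemma~\ref{lem:attack}. Otherwise $F_d\ge S\ge\sigma/4>2^{-17}\Lambda_d(\sigma)$. This proves the first bound. Since $S\le F_d$, it implies $F_d=\Omega(\Lambda_d(F_d))$, and solving for $F_d$ gives the second.
\end{proof}

\subsection*{The upper bounds}

As in~\cite{LB}, the \emph{intervals at level $e$} divide the balls into $2^e$ equal sets of consecutive balls. The strata are the intervals at level $\tau$. An \emph{aligned run} of length $2^e$ is a set of $2^e$ consecutive packets starting at a multiple of $2^e$.

\begin{definition*}
A sequence of strata $a_t$ is {\em stratified} if, for every $e\le\tau$, each aligned run of length $2^e$ visits each interval at level $e$ exactly once.
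\end{definition*}

The sequence $\theta(t,\tau)$ is stratified. For Whack-a-Mole, $a_t=\lfloor x_t/w\rfloor$ is stratified for every $\tau$, as observed in~\cite[proofs of Lemmas 2 and 3]{LB}. Indeed, under the first shuffle the leading $e$ bits of $x_t$ are the reversal of $(sa+t\cdot sb)\bmod2^e$. Under the second, an aligned run is mapped onto a residue class modulo $m/2^e$.

Fix a boundary $j$ and write $c_t$ for $c_t(j-1)$. Let $H_a(c)$ be the fraction of the balls of stratum $a$ that are less than $c$. We split the error of the boundary at packet $t$ as
\begin{equation}
\label{eq:split}
\one[x_t<c_t]-\frac{c_t}m=\left(H_{a_t}(c_t)-\frac{c_t}m\right)+\delta_t,
\qquad
\delta_t=\one[x_t<c_t]-H_{a_t}(c_t).
\end{equation}
Here $|\delta_t|\le1$, and $\delta_t=0$ unless the boundary cuts packet $t$. The error of a path is the difference of the errors of two boundaries, where the trivial boundaries $0$ and $m$ have no error. A window is the difference of two prefixes. Thus a bound on the largest absolute prefix sum of~\eqref{eq:split}, valid for every boundary, gives four times that bound for $\dev(i)$. The same holds in expectation.

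Let $u_k$ be the number of balls moved between the first and last packets of frame $k$. Put $B=VT$ if $\tau\ge1$, and $B=0$ if $\tau=0$. Then $\sum_ku_k/w\le B$.

\begin{lemma}
\label{lem:coarse}
For a stratified sequence and any run of any controller with budget $U$, every prefix sum of $H_{a_t}(c_t)-c_t/m$ has absolute value at most $\tau+B$. The boundary cuts at most $2+u_k/w$ packets in frame $k$, and at most
\[
Q=2N/T+2+B
\]
packets in all. If $\tau=\ell$, it cuts none.
\end{lemma}

\begin{proof}
Let $c^-$ and $c^+$ be the least and greatest values of $c_t$ in frame $k$, so that $c^+-c^-\le u_k$. The packets of a frame have distinct strata, and $\sum_aH_a(c)=c/w$. Over any subset of the frame, both
\[
\sum_t\bigl(H_{a_t}(c_t)-H_{a_t}(c^-)\bigr)
\qquad\text{and}\qquad
\sum_t\frac{c_t-c^-}{m}
\]
therefore lie in $[0,u_k/w]$. Replacing $c_t$ by $c^-$ in every frame changes a prefix sum by at most $B$.

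After this replacement a complete frame contributes zero. The rest of a prefix is a disjoint union of at most $\tau$ aligned runs. A run of length $2^e$ visits each interval at level $e$ once, and at most one of these intervals has balls both below $c^-$ and at or above it. So each run contributes at most $1$ in absolute value.

If the boundary cuts $p\ge2$ packets of frame $k$, it enters the interiors of $p$ different strata. Then $u_k>(p-2)w$. There are at most $N/T+1$ frames, which gives $Q$. Finally, an integer boundary cuts no packet when $w=1$.
\end{proof}

\begin{lemma}
\label{lem:tune}
Let $G(T)=N/(Ts)$ for some $s>0$, or let $G(T)=\sqrt{N/T}$. For some $\tau\in\{0,\ldots,\ell\}$, the quantity $B+G(T)\one[\tau<\ell]$ is at most $3\Lambda_1(s)$ in the first case, and at most $3\min\{U,(NV)^{1/3},\sqrt N\}$ in the second.
\end{lemma}

\begin{proof}
Let $T^*$ solve $VT=G(T)$. In both cases the claimed bound is $3\min\{U,VT^*,G(1)\}$. The choices $\tau=\ell$ and $\tau=0$ give $U$ and $G(1)$. If $T^*>m$ then $U<VT^*$, and if $T^*<1$ then $G(1)<VT^*$. Otherwise the largest power of two $T\le T^*$ gives at most $3VT^*$.
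\end{proof}

\begin{theorem}
\label{thm:wam}
Whack-a-Mole has $F_1=O(\ell+\Lambda_1(1))$. If $d\le m/32$, it has $F_d=\Omega(\Lambda_d(1))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coarse}, the prefix sums of~\eqref{eq:split} are bounded by $\tau+B+Q\one[\tau<\ell]$ for every $\tau$. The upper bound follows from Lemma~\ref{lem:tune} with $s=1$.

If $h$ is a power of two, then under the fixed profile \ON{} path $0$ receives exactly one packet in each aligned run of length $m/h$. Every seed is thus good for $\sigma=2$. If $\Lambda_d(2)\ge2^{16}$, apply Lemma~\ref{lem:attack}. Otherwise use $F_d\ge1/2$.
\end{proof}

\begin{theorem}
\label{thm:one}
For a suitable $\tau$, jitter method 1 has
\[
F_1=O\left(\ell+\min\left\{U,\ (NV)^{1/3},\ \sqrt N\right\}\right).
\]
\end{theorem}

\begin{proof}
The controller's random bits and $y_0,\ldots,y_{t-1}$ determine $c_t$. Given these, $\delta_t$ has mean zero. The prefix sums of $\delta_t$ therefore form a martingale, and $\sum_t\delta_t^2\le Q$. By Doob's $L^2$ inequality, their largest absolute value has expectation at most $2\sqrt Q$. With Lemma~\ref{lem:coarse} this gives
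\[
F_1=O\left(\ell+B+\sqrt{N/T}\,\one[\tau<\ell]\right).
\]
Now apply Lemma~\ref{lem:tune}.
\end{proof}

\begin{definition*}
The {\em bias} of a generator at the start of a frame is the maximum over $0\le z<w$ of $|\Pr[y<z]-z/w|$, where $y$ is its next output and the probability is conditional on its current counters.
\end{definition*}

\begin{lemma}
\label{lem:generator}
For each integer $0\le z<w$, the sum of $\one[y<z]-z/w$ over any initial segment of the outputs of a generator has absolute value at most $2g+2(\ell-\tau)$. In any given frame, the largest bias among a fixed set of at most $R$ generators has expectation $O(\eta)$.
\end{lemma}

\begin{proof}
Let $v_e$ be the ancestor of leaf $z$ at depth $e$. Label each node by the fraction of its leaves that are less than $z$. Along the walk that produces $y$, the label changes from $z/w$ to $\one[y<z]$. It can change only on leaving one of the nodes $v_e$. There it changes by $\lambda_e$ times the change of the counter, where $\lambda_e\in[0,1/2]$ is half the difference of the labels of the two children. Thus
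\begin{equation}
\label{eq:haar}
\one[y<z]-\frac zw=\sum_{e<\ell-\tau}\lambda_e\cdot(\text{change of the counter at }v_e).
\end{equation}
The net change of that counter over any period is at most $2g_e$ in absolute value. The first claim follows from $\sum_eg_e\le2g+2(\ell-\tau)$.

For the second claim, let $J$ be the least $e\ge0$ such that $\eta(e+1)^3>1/2$ or $e=\ell-\tau$. Call a generator \emph{blocked} if, for some $e<J$, a counter at depth $e$ equals $\pm g_e$. If it is not blocked, the next walk reaches $v_e$ with probability at most $(3/4)^e$ for $e\le J$. On a visit to $v_e$ with $e<J$, the mean change of the counter is at most $\gamma_e$ in absolute value. The terms of~\eqref{eq:haar} with $e\ge J$ sum to at most $1$ in absolute value, and they vanish unless $J<\ell-\tau$ and the walk reaches $v_J$. When $J<\ell-\tau$ we have $1<2\eta(J+1)^3$. The bias of an unblocked generator is therefore at most
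\[
\sum_{e<J}(3/4)^e\,\eta(e+1)^3+(3/4)^J\cdot2\eta(J+1)^3=O(\eta).
\]

It remains to bound the probability of being blocked. We may draw in advance an independent stationary trajectory for every counter. The number of visits to a node before a given frame depends only on the trajectories of its proper ancestors. Hence its counter has the stationary distribution at the start of that frame.

Let $e<J$ and $\rho=(1-\gamma_e)/(1+\gamma_e)\le\exp(-2\gamma_e)$. The counter is the reversible walk in which the edges $\{x,x+1\}$ and $\{-x,-x-1\}$ have weight $\rho^x$, for $0\le x<g_e$. Its stationary probability of being at $\pm g_e$ is
\[
\frac{\rho^{g_e-1}}{2\sum_{x=0}^{g_e-1}\rho^x}
\le\frac{\rho^{(g_e-1)/2}}{2g_e}
\le\frac{(e+1)^2}{2g}\,(4R)^{-(e+1)} .
\]
The first step is the inequality of arithmetic and geometric means, and the second uses $\gamma_e(g_e-1)\ge\kappa(e+1)$. There are $2^e$ nodes at depth $e$, and $\sum_{e\ge0}(e+1)^22^{-e}=12$. So a generator is blocked with probability at most $2/(Rg)$. A bias is at most $1$, and the expected maximum over $R$ generators is thus at most $O(\eta)+2/g=O(\eta)$.
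\end{proof}

\begin{theorem}
\label{thm:two}
Let $s\ge16\ell$. For $g=s/16$ and a suitable $\tau$, jitter method 2 has $\dev(i)\le s$ for every fixed profile, path and seed, and it has
\[
F_1=O\bigl(s+\Lambda_1(s/\kappa)\bigr),
\qquad\text{where }\kappa=O(\log\log4n).
\]
\end{theorem}

\begin{proof}
Under a fixed profile, boundary $j$ either cuts no packet or cuts one packet in each frame, always with the same generator. By Lemmas~\ref{lem:coarse} and~\ref{lem:generator}, the prefix sums of~\eqref{eq:split} are at most $2g+2\ell$ in absolute value. Hence $\dev(i)\le8g+8\ell\le s$.

Now allow feedback. Suppose that boundary $j$ cuts a packet, and let $2^e$ be the highest power of two dividing the selected index $j^*$. Neither of $j^*\pm2^e$ is a cutting index, since both are divisible by $2^{e+1}$. The cutting indices are consecutive, so $|j-j^*|<2^e$. For each $e\le\log_2n$ this leaves at most two choices of $j^*$, each with two parities. Thus the packets cut by boundary $j$ use a fixed set of at most $R$ generators. Let $\beta_k$ be their largest bias at the start of frame $k$.

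For packet $t$ in frame $k$, let $\mathcal G_t$ be generated by the controller's random bits, the histories of all generators up to the start of frame $k$, and $y_0,\ldots,y_{t-1}$. This information determines $b_0,\ldots,b_t$ and the generators chosen for packets $0,\ldots,t$. At the start of a frame, the next outputs of the generators are conditionally independent. Each generator is then chosen using only information already revealed. Consequently, given $\mathcal G_t$, the output of a generator not yet used in the frame has the same distribution as at the start of the frame.

If a generator $(j^*,a\bmod2)$ is used twice in frame $k$, then boundary $j^*$ enters the interiors of two different strata of equal parity. This forces $u_k>w$. There are now two cases, in both of which we use Lemma~\ref{lem:coarse}.
\begin{description}
\item[(1)] If $u_k\le w$, no generator is used twice in the frame. Boundary $j$ cuts at most three packets, and each has $|\E[\delta_t\mid\mathcal G_t]|\le\beta_k$.
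\item[(2)] If $u_k>w$, boundary $j$ cuts at most $2+u_k/w\le3u_k/w$ packets.
\end{description}
By Lemma~\ref{lem:generator}, using $\beta_k\le1$ for an incomplete last frame,
\[
\E\sum_t\bigl|\E[\delta_t\mid\mathcal G_t]\bigr|
\le3B+3\sum_k\E\beta_k
=O\left(1+B+\frac{\kappa N}{Tg}\right).
\]
The martingale with increments $\delta_t-\E[\delta_t\mid\mathcal G_t]$ has variance at most $Q$, so its largest absolute value has expectation at most $2\sqrt Q$. Since $\sqrt{N/T}\le g+N/(Tg)$ and $\kappa\ge1$, Lemma~\ref{lem:coarse} gives
\[
F_1=O\left(\ell+g+B+\frac{\kappa N}{Tg}\,\one[\tau<\ell]\right).
\]
Lemma~\ref{lem:tune}, with $s/\kappa$ in place of $s$, completes the proof.
\end{proof}

Finally, assume~\eqref{eq:range}. Then $U\ge\sqrt{NV}\ge(NV)^{1/3}$ and $(NV)^{1/3}\le\sqrt{N/d}$. For $1\le s\le(NV)^{1/3}$ we also have $Vd^2s\le N$, and so
\[
\Lambda_d(s)=\Lambda_1(s)=\sqrt{NV/s}\ge s .
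\]
Theorem~\ref{thm:lower} therefore gives $SF_d^2=\Omega(NV)$ when $1/2\le S\le(NV)^{1/3}$. For larger $S$, the same bound follows from $F_d\ge S$. The other three statements of the introduction follow from Theorems~\ref{thm:two}, \ref{thm:one} and~\ref{thm:wam}.

\end{document}
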